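# Optimal PAC Learning in Qualitative Bandits: A Certificate-Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of an arm with an approximately highest quantile when rewards can only be compared. Existing finite-sample bounds, beginning with the one for QPAC (Szörényi et al., 2015), are sums of inverse squared gaps. Such sums can overestimate the sample complexity by a factor of the order of the number of arms. We replace them by the cost $H^*$ of a cheapest *certificate*, which consists of an arm and a threshold. Every learner needs $\Omega(H^*\log(1/\delta))$ samples in expectation on every instance, and a single algorithm attains this rate up to an explicit additive term that does not depend on $\delta$. The constants are universal, the distributions are arbitrary, and exact identification is included. Further lower bounds show that no part of the additive term can be omitted.

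## 1. Introduction

In a stochastic multi-armed bandit, a learner draws samples from $K$ unknown distributions, called arms. In pure exploration, it has to name a good arm with error probability at most $\delta$, and it is charged for each sample. When rewards lie on an ordinal scale, means are unavailable, and arms are naturally ranked by their $\tau$-quantiles.

Szörényi et al. (2015) formulated this task with a tolerance $\epsilon$ on the quantile level. Their Theorem 1 states that, with probability at least $1-\delta$, the algorithm QPAC finds an $(\epsilon,\tau)$-optimal arm within
$$\mathcal O\Big(\sum_{k=1}^K\frac1{(\epsilon\vee\Delta_k^\epsilon)^2}\log\frac K{(\epsilon\vee\Delta^\epsilon_k)\,\delta}\Big)\tag{1}$$
samples. The gap $\Delta_k^\epsilon$ measures how far the quantile levels can be shifted before arm $k$ catches up with the best arms.

In this paper, we determine the coefficient of $\log(1/\delta)$ on every instance, up to a universal constant. It is never of larger order than the coefficient in (1), and it can be smaller by a factor of order $K$. We also separate the cost of *verifying* a good arm from the cost of *finding* one. Only the former grows with $\log(1/\delta)$, and the two can be very different when rewards tie. As a by-product, we obtain (1) in expectation, with the $\log K$ removed and the logarithm of the gap replaced by an iterated logarithm. Earlier work is discussed in Section 2 and the setting in Section 3. Section 4 contains the algorithm and the results, whose proofs are in the supplementary material.

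## 2. Related Work

David & Shimkin (2016) refined (1) by making the dependence on $\tau$ explicit. They and Howard & Ramdas (2022) reduced the logarithm of the gap to an iterated logarithm. Howard & Ramdas also sharpened the treatment of a unique best arm, while keeping a union bound over the arms. Nikolakakis et al. (2021) treated $\epsilon=0$ for discontinuous distributions. They pointed out that their upper bound holds with high probability, whereas their lower bound concerns expectations. All these results are stated in terms of gaps, and Example 1 below shows that these gaps do not determine the complexity of an instance.

For $\epsilon=0$, Agrawal et al. (2021) obtained the exact constant in the limit $\delta\to0$ with the instance fixed. Their characterization uses Bernoulli divergences at a threshold, and it is the closest precursor of our $H^*$. Degenne & Koolen (2019) studied the same limit for parametric problems with several correct answers. Our constants are not sharp, but our bounds hold uniformly in the instance and in $K,\tau,\epsilon,\delta$.

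For mean rewards, Chen & Li (2016) conjectured that the complexity at moderate confidence is governed by the *gap entropy*. After progress by Chen et al. (2017), this was proved for Gaussian arms by Aronow et al. (2026) and Yao et al. (2026). These works concern a unique best arm and a single vector of gaps. Quantiles raise three further issues: the cost depends on a threshold that has to be learned, verification and search have different costs, and a positive tolerance can force an extra factor $\log K$ that entropy does not explain.

We borrow several ideas.

- Searching before verifying appears in Karnin (2016), and recommending a randomly chosen play in Bubeck et al. (2009).
- Our index breaks ties in the manner of QUCB (Szörényi et al., 2015).
- Spending error probability in proportion to sampling effort is due to Chen et al. (2017). Running parallel copies to control expectations is from Chen & Li (2015).
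- Aronow et al. (2026) split the arms into easy and hard ones for each budget and control premature eliminations by an exponential moment. Lemma 4 uses both devices.
- The counting argument in Appendix B.2 is that of Aronow et al. (2026) and Yao et al. (2026). The swapping argument there follows Simchowitz et al. (2017).

## 3. Qualitative Bandits and Quantiles

An instance consists of $K\ge2$ distributions on $\mathbb R$. Our algorithm uses only the order of the observed rewards. For arm $j$, let
$$F_j(x)=\mathbf P(X_j\le x),\qquad F_j^-(x)=\mathbf P(X_j<x),\qquad Q_j(p)=\inf\{x:F_j(x)\ge p\}.$$
For $p\in(0,1)$, we have $Q_j(p)\le x$ iff $F_j(x)\ge p$. Moreover, $F_j^-(Q_j(p))\le p$.

Throughout, $0<\tau\le\tau'=\tau+\epsilon<1$ and $0<\delta\le1/10$. Let $x^*=\max_jQ_j(\tau)$, attained by arm $k^*$. The letters $C,c$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

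### 3.1. Divergences and Confidence Bounds

Let $\mathrm{kl}(p,q)$ be the Bernoulli relative entropy. Put $\mathrm{kl}^+(p,q)=\mathrm{kl}(p,q)\mathbb I\{p>q\}$ and $\mathrm{kl}^-(p,q)=\mathrm{kl}(p,q)\mathbb I\{p<q\}$. To cover extreme quantiles, we measure signed distances on the arcsine scale:
$$\theta(p)=\arcsin\sqrt p,\qquad d(p,q)=\theta(p)-\theta(q),\qquad \rho=d(\tau',\tau).$$

**Proposition 1.** *Let $p\in[0,1]$ and $q\in(0,1)$.*

*(a) $(p-q)^2\le d(p,q)^2\le \mathrm{kl}(p,q)\le (p-q)^2/(q(1-q))$.*

*(b) If $\theta(m)$ is the midpoint of $\theta(p)$ and $\theta(q)$, then $\frac1{32}\mathrm{kl}(p,q)\le\mathrm{kl}(m,q)\le\frac34\mathrm{kl}(p,q)$.*

*(c) For $\bar\tau=\tau+\epsilon/2$, both $\mathrm{kl}(\bar\tau,\tau)$ and $\mathrm{kl}(\bar\tau,\tau')$ are at least $\frac1{32}\min\{\mathrm{kl}(\tau',\tau),\mathrm{kl}(0,\tau')\}$.*

*Proof.* (a) The first inequality holds because $\theta'\ge1$. Jensen's inequality gives $\mathrm{kl}(p,q)\ge-2\log\cos d(p,q)\ge d(p,q)^2$. The last inequality is the usual $\chi^2$ bound.

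(b) By symmetry, let $p>q$. Taylor's formula gives
$$\mathrm{kl}(q+z,q)=z^2\Big(\int_0^1\frac{1-w}{q+wz}\,dw+\int_0^1\frac{1-w}{1-q-wz}\,dw\Big).$$
For $0\le z\le 1-q$, the first integral decreases in $z$, and the second lies between $\frac1{2(1-q)}$ and $\frac1{1-q}$. Together with convexity, this yields
$$\tfrac{a^2}2\,\mathrm{kl}(p,q)\le\mathrm{kl}(q+a(p-q),q)\le a\,\mathrm{kl}(p,q),\qquad a\in[0,1].\tag{2}$$
The derivative of $\sin^2$ is concave and nonnegative on $[0,\pi/2]$, so each half of an interval carries at least a quarter of its integral. Hence $m=q+a(p-q)$ with $a\in[\frac14,\frac34]$.

(c) By (2), $\mathrm{kl}(\bar\tau,\tau)\ge\mathrm{kl}(\tau',\tau)/8$. If $\epsilon\ge\tau$, then $\bar\tau\le\frac34\tau'$, and (2) gives $\mathrm{kl}(\bar\tau,\tau')\ge\mathrm{kl}(0,\tau')/32$. If $\epsilon<\tau$, then $z(1-z)\le2\tau(1-\tau)$ on $[\tau,\tau']$. Taylor's formula and (a) then give $\mathrm{kl}(\bar\tau,\tau')\ge\epsilon^2/(16\tau(1-\tau))\ge\mathrm{kl}(\tau',\tau)/16$. □

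Let $\hat p$ be the mean of $n$ independent Bernoulli($p$) variables, and let $\beta,z>0$. The Chernoff bound and (a) give
$$\mathbf P\big(n\,\mathrm{kl}^+(\hat p,q)\ge\beta\big)\le e^{-\beta}\ \text{ if }p\le q,\qquad \mathbf P\big(d(\hat p,p)\ge z\big)\le e^{-nz^2}.\tag{3}$$
The mirror images of both inequalities hold for lower deviations.

Empirical functions $\widehat F,\widehat F^-$ always refer to the most recent batch of samples. For a batch of size $n$ from arm $j$ and a parameter $\lambda>0$, let LCB be the largest sample $y$ with $n\,\mathrm{kl}^-(\widehat F^-(y),\tau')\ge\lambda$, or $-\infty$ if there is none. Then
$$\mathbf P\big(\mathrm{LCB}>Q_j(\tau')\big)\le e^{-\lambda},\qquad n\,\mathrm{kl}^-(\widehat F^-(x),\tau')\ge\lambda\ \Rightarrow\ \mathrm{LCB}\ge x.\tag{4}$$
The first claim is (3) applied to $\widehat F(Q_j(\tau'))$. For the second, consider the smallest sample that is at least $x$.

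## 4. Finite Horizon: A Certifying PAC Algorithm

**Definition 1** (Szörényi et al., 2015). *Arm $k$ is $(\epsilon,\tau)$-optimal, or* good, *if $Q_k(\tau')\ge x^*$.*

A *learner* is an algorithm that, on every instance, returns an arm that is not good with probability at most $\delta$. Its number of samples is denoted by $T$. We do not require termination on every instance, since this is impossible for $\epsilon=0$.

**Definition 2.** *For an arm $k$ and $x\in\mathbb R$, write $a_j=F_j^-(x)$ and $b_j=F_j(x)$. The pair $(k,x)$ is a* certificate *if $a_k<\tau'$ and $b_j>\tau$ for all $j\ne k$. Its* verification costs *are*
$$h_k=\frac1{\mathrm{kl}(a_k,\tau')},\qquad h_j=\frac1{\mathrm{kl}(b_j,\tau)}\quad(j\ne k),\qquad H=\sum_{j=1}^Kh_j.$$
*The infimum of $H$ over all certificates is $H^*$, with $\inf\emptyset=\infty$.*

A certificate shows that $k$ is good, because $Q_j(\tau)\le x\le Q_k(\tau')$ for all $j\neq k$. Raising $x$ makes arm $k$ more expensive and all other arms cheaper.

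**Example 1.** Let $\tau=1/2$ and $0<\epsilon\le1/4$. Arm 1 is uniform on $[0,1]$. Every other arm has the law of $\min\{X_1,\frac12+\frac23\epsilon\}$. All quantile functions agree and increase strictly around $\tau$, so all gaps vanish, and (1) is of order $K\epsilon^{-2}\log(K/(\epsilon\delta))$. However, the certificate $(1,\frac12+\frac34\epsilon)$ has $H=\mathcal O(K+\epsilon^{-2})$.

### 4.1. The QCERT Algorithm

All subroutines are built from one sampling scheme.

**Races.** A race has an integer budget $B$ and a risk $\alpha\le1/100$. To *promote* an arm that has been promoted $r$ times before means to draw a fresh batch of $n=2^r$ samples from it. We call $r$ the level of the promotion. The $m$-th promotion of level $r$ within the race receives the parameter
$$\beta=\log\frac{2B}{\alpha\,m\,2^r}.$$
Promotions are started only while fewer than $B$ samples have been drawn. Every batch then has size at most $B$, so the race draws at most $2B$ samples. Consequently, on every sample path and for every arm $j$,
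$$\sum_{\text{promotions of }j}e^{-\beta}\le\alpha.\tag{5}$$

**PROPOSE$(i,B)$** searches for a candidate. Define $p_i$ by $d(\tau',p_i)=2^{-i}\rho$, so that $p_0=\tau$, and let $w_i=(1+i)\log_2^2(2+i)$. Run a race with budget $\lceil B/w_i\rceil$ and risk $1/100$. Each arm has an index $(U_j,V_j)$, initially $(\infty,0)$, and an arm with lexicographically largest index is promoted. With $R=\sqrt{\beta/n}$ and $\min\emptyset=\infty$, its index becomes
$$U_j=\min\{y:\theta(\widehat F(y))-R\ge\theta(p_i)\},\qquad V_j=R-\theta(\widehat F^-(U_j)).$$
At the end, pick one of the drawn samples uniformly at random and return the arm that produced it.

**SCREEN$(y,B,\alpha)$** tests the arms against a threshold. Run a race with budget $B$ and risk $\alpha$ in which all arms start active. An active arm with the fewest promotions is promoted. It is *cleared*, and becomes inactive, if $n\,\mathrm{kl}^+(\widehat F(y),\tau)\ge\beta$. If only one arm is active while fewer than $B$ samples have been drawn, stop and return this *survivor*. If the budget runs out first, the call fails.

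**WEIGH$(y,B)$** decides how much error probability a round may spend. Let
$$\ell(v)=3+\min\{|\log_2v|,\ |\log_2(\rho^2v)|\},$$
where the second entry is $\infty$ if $\epsilon=0$.

1. Run a *pilot*, namely SCREEN$(y,B,10^{-3})$ with the clearing rule replaced by $d(\widehat F(y),\tau)\ge2\sqrt{\beta/n}$. If it fails, return 0.
2. Let $n_j$ be the last batch size of each cleared arm, and let $n_j=B$ for the survivor. Draw $n_j$ fresh samples from each arm $j$ and set $\hat u_j=\min\{n_j,(d(\widehat F(y),\tau)\vee0)^{-2}\}$.
3. Let $A=\{1,\dots,K\}$, and do the following at most twice. Draw $j\in A$ with probability proportional to $\hat u_j$ and *audit* it with $B$ fresh samples. If $d(\widehat F(y),\tau)\ge3\sqrt{\log\ell(B)/B}$, the audit is passed, and $\sum_{j'\in A}\hat u_{j'}/B$ is returned. Otherwise, remove $j$ from $A$.
4. If both audits fail, return 0.

Algorithm 1 combines these subroutines. In round $t$, it uses
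$$B_t=2^t,\qquad\ell_t=\ell(B_t),\qquad\lambda_t=\log\frac{4\ell_t^3}\delta,\qquad G_{t,i}=\frac{\lambda_t}{\mathrm{kl}(p_i,\tau')}+\frac{4^i}{\rho^2}.$$
Let $I_t=\{i\ge1:G_{t,i}\le B_t\}$, which is empty if $\epsilon=0$. Put $n_{t,0}=B_t$ and $n_{t,i}=\lceil\sqrt{B_tG_{t,i}}\rceil$ for $i\in I_t$. Every LCB in round $t$ has parameter $\lambda_t$.

**Algorithm 1** CORE$(\delta,\epsilon,\tau)$

```
 1: y = −∞
 2: for t = 1, 2, ... do
 3:     for i ∈ {0} ∪ I_t do
 4:         j = PROPOSE(i, B_t)
 5:         compute LCB from n_{t,i} fresh samples of arm j
 6:         if LCB > y then y = LCB and champion = j
 7:     ω_t = WEIGH(y, B_t);  if ω_t = 0, go to the next round
 8:     j = SCREEN(y, B_t, δ·ω_t/800);  on failure, go to the next round
 9:     if j = champion then return j
10:     draw B_t fresh samples of arm j
11:     if their LCB is at least y then return j
12:     if B_t·kl⁺(F̂(y), τ) ≥ λ_t then return champion
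```

**QCERT** runs independent copies CORE$(4^{-m}\delta,\epsilon,\tau)$ for $m=1,2,\dots$ and returns the first answer. Copy $m$ draws its samples at the time steps that are odd multiples of $2^{m-1}$.

### 4.2. Analysis

The cost of finding a certificate $(k,x)$ is described by the following quantities.

- Its *margin* is $\gamma=d(\tau',a_k)$.
- Its *depth* is $\iota=\min\{i\ge0:2^{-i}\rho<\gamma\}$. The depth is zero iff $a_k<\tau$, which is always the case for $\epsilon=0$.
- Arm $j$ is a *decoy* if $d(\tau',a_j)<\gamma/4$. A decoy satisfies $d(a_j,a_k)>3\gamma/4$.
- The *search costs* are $s_k=\gamma^{-2}$ and, for $j\ne k$,
$$s_j=\begin{cases}d(b_j,\tau)^{-2}\vee d(a_j,a_k)^{-2}&\text{if $j$ is a decoy,}\\ d(b_j,\tau)^{-2}&\text{otherwise.}\end{cases}$$

Note that $s_j\ge h_j$ and $s_j\ge1/4$. For a positive vector $v$, let
$$\Phi(v)=\min_\xi\sum_jv_j\log\frac e{\xi(\lceil\log_2v_j\rceil)},$$
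where $\xi$ ranges over probability distributions on $\mathbb Z$. By Gibbs' inequality, $\Phi(v)=(1+\mathrm{Ent}(v))\sum_jv_j$. Here $\mathrm{Ent}(v)$ is the entropy of the shares that the dyadic scales contribute to $\sum_jv_j$, as in Chen & Li (2016).

**Theorem 1.** *QCERT is a learner. For every instance and every certificate of that instance,*
$$\mathbf E[T]\le C\Big(H\log\frac1\delta+w_\iota\,\Phi(s)+s_{\max}\log\ell(s_{\max})\Big),$$
*where $s_{\max}=\max_js_j$ and $C$ is universal.*

The proof is given in Appendix A. The first term is optimal on every instance, including those with many good arms.

**Theorem 2.** *Every learner satisfies $\mathbf E[T]\ge\frac18H^*\log\frac1{4\delta}$ on every instance.*

In particular, QCERT has finite expected sample complexity whenever any learner does. Specific certificates give bounds in terms of gaps.

**Corollary 1.** *(a) If $\epsilon>0$, then QCERT satisfies $\mathbf E[T]\le C(\tau+\epsilon)(1-\tau)K\epsilon^{-2}\log(1/\delta)$ on every instance.*

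*(b) The bound*
$$\mathbf E[T]\le C\sum_{j=1}^K\frac1{D_j^2}\log\frac{\log(e/D_j)}\delta$$
*holds in each of the following cases.*

- *$\epsilon>0$ and $D_j=\epsilon\vee(F_j^-(x^*)-\tau)$. These gaps are at least as large as the gaps $\epsilon\vee\Delta_j^\epsilon$ in (1).*
- *$\epsilon=0$, the gaps $D_j=\sup\{\eta<\min(\tau,1-\tau):Q_j(\tau+\eta)\le Q_{k^*}(\tau-\eta)\}$ of Nikolakakis et al. (2021) are positive for $j\neq k^*$, and $D_{k^*}=\min_{j\ne k^*}D_j$.*

**Example 2** (Example 1 continued). The certificate has $s_1=\Theta(\epsilon^{-2})$, while $\iota$, $\ell(s_1)$ and the common value of the other $s_j$ are bounded. Hence $\mathbf E[T]=\mathcal O((K+\epsilon^{-2})\log(1/\delta))$. For $K=\epsilon^{-2}$, this is of order $K\log(1/\delta)$, whereas (1) is of order $K^2\log(K/\delta)$.

The remaining parts of the bound in Theorem 1 are needed as well.

**Theorem 3.** *Let $M=16/\min(\tau,1-\tau)^2$. There is $c_\tau>0$, depending only on $\tau$, such that the following holds for every learner.*

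*(i) Let numbers $M\le h_j\le s_j\le\min\{h_j\vee h_1,\epsilon^{-2}\}$ be given for $j=1,\dots,K$. Some instance has, up to relabeling, a certificate $(1,x)$ of depth zero whose costs are at most these numbers, and*
$$\mathbf E[T]\ge c_\tau\Big(\sum_jh_j\log\frac1\delta+\Phi(s)\Big).$$

*(ii) Let $K=2$. Among any $m$ powers of two in $[M,\epsilon^{-2}]$ there is one, $v$, such that $\mathbf E[T]\ge c_\tau v\log m$ on an instance having a certificate of depth zero with all costs at most $v$.*

*(iii) Let $\tau=1/2$, $\epsilon=m^{-1/2}$ and $K=m^2+m$ for a sufficiently large integer $m$. Some instance has a certificate with $\iota=\mathcal O(\log K)$ and $H+\Phi(s)+s_{\max}\log\ell(s_{\max})=\mathcal O(K)$, and yet $\mathbf E[T]\ge c_\tau K\log K$.*

Theorems 2 and 3 are proved in Appendix B.

**Remark 1.** Part (i) shows that $\Phi(s)$ cannot be improved as a function of the costs. Part (ii) is the iterated-logarithm obstruction of Farrell (1964). Part (iii) shows that $w_\iota$, which grows like $\iota\log^2\iota$, cannot be replaced by any $o(\iota)$.

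**Remark 2.** Theorem 1 bounds the expectation, whereas (1) holds with high probability. Alternating between QCERT and QPAC, each run with $\delta/2$, gives one learner with both guarantees.

## 5. Conclusion

We have identified the coefficient of $\log(1/\delta)$ in quantile-based PAC learning on every instance, up to a universal constant, and attained it with an algorithm that only compares rewards. The additive terms are shown to be necessary only in the worst-case sense of Theorem 3, and a factor $\log^2\iota$ remains between the bounds on the depth factor. We have not optimized the constants or evaluated the algorithm experimentally.

---

# Supplementary Material

## A. Analysis of QCERT

Fix a certificate $(k,x)$, and let
$$\Gamma=H\log(1/\delta)+w_\iota\Phi(s)+s_{\max}\log\ell(s_{\max}).$$
Theorem 1 asserts that QCERT is a learner and that $\mathbf E[T]\le C\Gamma$. Lemma 4 and the proof of correctness do not use the certificate, so they apply to all instances.

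For $v\le v'$, the definition of $\ell$ gives
$$|\log\ell(v')-\log\ell(v)|\le\log\big(1+\log_2(v'/v)\big).\tag{6}$$
Call $B=B_t$ *large* if $B\ge C_0\Gamma$, where $C_0$ is a sufficiently large universal constant. By (6) and $h_j\le s_j$, the choice of $C_0$ makes each of
$$1,\qquad H\log(1/\delta),\qquad w_\iota\Phi(s),\qquad s_{\max}\log\ell(B),\qquad\lambda_t\max_jh_j$$
smaller than any prescribed constant fraction of a large $B$.

### A.1. The cost of a race

**Lemma 1.** *Consider a race with any rule for selecting arms, a set $J$ of arms, and numbers $0<c_j\le v_j$ with $v_j\ge1/4$ for $j\in J$. Suppose that each promotion of an arm in $J$ is declared a success or a failure once its batch is seen. Suppose also that, given the past, success has probability at least $3/4$ whenever*
$$2^r\ge64(c_j\beta+v_j).\tag{7}$$
*Let $Z$ count the samples drawn from the arms in $J$, each up to and including its first success. Then*
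$$\mathbf E[Z]\le\frac B{1000}+C\Big(\sum_{j\in J}c_j\log\frac1\alpha+\Phi(v)\Big).$$

*Proof.* Let $\xi$ attain $\Phi(v)$, and put $q_j=\lceil\log_2v_j\rceil$ and $\eta=1/5000$. The numbers $\mu_r=\sum_{q\le r}\xi(q)2^{q-r-1}$ sum to one. Call the $m$-th promotion of level $r$ *cheap* if $m2^r\le\eta B\mu_r$. Cheap promotions draw at most $\eta B$ samples in total.

For $r\ge q_j$, we have $\mu_r\ge\xi(q_j)v_j2^{-r-1}$. A promotion of $j$ at such a level that is not cheap therefore has
$$\beta\le\log\frac1\alpha+\log\frac4{\eta\,\xi(q_j)}+\log\frac{2^r}{v_j}.$$
Since $c_j\le v_j$, it satisfies (7) as soon as
$$2^r\ge M_j:=C\Big(c_j\log\frac1\alpha+v_j\log\frac e{\xi(q_j)}\Big).$$
We take $C\geq 8$, so that $2^r\ge M_j$ also implies $r\ge q_j$ and $r\ge1$.

Among the promotions counted in $Z$, call one *weak* if it is cheap or has $2^r<M_j$, and *strong* otherwise. This is decided before its batch is drawn. Write $Z=Z_w+Z_s$ accordingly. Then $Z_w\le\eta B+2\sum_jM_j$.

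Each strong promotion directly follows a promotion of the same arm of half its size. That predecessor is either weak, or strong and a failure. Hence $\mathbf E[Z_s]\le2\mathbf E[Z_w]+\frac12\mathbf E[Z_s]$. As $Z\le2B$, we may rearrange to obtain $\mathbf E[Z]\le5\mathbf E[Z_w]$. □

### A.2. Finding a threshold

**Lemma 2.** *If $B_t$ is large, then, given the earlier rounds, $y\ge x$ holds after lines 3–6 with probability at least $0.97$.*

*Proof.* We first show that PROPOSE$(\iota,B_t)$ returns a decoy with probability at most $0.02$. Compare the indices with the benchmark $(x,-\theta(a_k))$.

By (3) and (5), with probability at least $0.99$ every promotion of $k$ has $\theta(\widehat F^-(x))-R\le\theta(a_k)$. Since $a_k<p_\iota$, this implies $U_k\ge x$, and also $V_k\ge-\theta(a_k)$ if $U_k=x$. On this event, the index of $k$ never falls below the benchmark. An arm whose index does so is then never promoted again.

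Every decoy $j$ satisfies
$$d(a_j,a_k)\ge s_j^{-1/2}\qquad\text{and}\qquad d(b_j,p_\iota)\ge s_j^{-1/2}/3.$$
The first inequality is part of the definition of $s_j$, and so is the second if $\iota=0$. If $\iota\ge1$, minimality gives $2^{-\iota}\rho\ge\gamma/2$. Then $d(p_\iota,a_k)\le\gamma/2\le\frac23d(a_j,a_k)$, and the second inequality follows from $b_j\ge a_j$.

Declare a promotion of a decoy a success if its index falls below the benchmark. If $n\ge64s_j\beta$, then $R\le s_j^{-1/2}/8$. With probability at least $1-2e^{-\beta}\ge3/4$, neither $\theta(\widehat F(x))$ nor $\theta(\widehat F^-(x))$ is more than $R$ below its true value. In that case,
$$\theta(\widehat F(x))-R\ge\theta(p_\iota)\qquad\text{and}\qquad\theta(\widehat F^-(x))-R>\theta(a_k),$$
which is a success. Apply Lemma 1 to the decoys with $c_j=v_j=s_j$. A decoy is returned with probability at most $0.01+\mathbf E[Z]/\lceil B_t/w_\iota\rceil\le0.02$.

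Next, put $g=h_k\lambda_t+s_k$, which is an arbitrarily small fraction of $B_t$. If $\iota\ge1$, then $\gamma/2\le d(\tau',p_\iota)<\gamma$, and Proposition 1(b) gives $g\le G_{t,\iota}\le32g$. Thus $\iota\in\{0\}\cup I_t$ in all cases, and $n_{t,\iota}\ge\sqrt{B_tg}\ge2^{15}g$.

Finally, take $n\ge2^{15}g$ samples from any arm that is not a decoy. With probability at least $1-e^{-n\gamma^2/64}\ge0.99$, we have $d(\tau',\widehat F^-(x))\ge\gamma/8$. Three applications of Proposition 1(b) give $\mathrm{kl}^-(\widehat F^-(x),\tau')\ge2^{-15}/h_k$. By (4), $\mathrm{LCB}\ge x$. □

### A.3. Screening and weighing

For a threshold $y$, let $u_j=d(F_j(y),\tau)^{-2}$ if $F_j(y)>\tau$, and $u_j=\infty$ otherwise. The pilot clears arm $j$ *prematurely* if it does so with a batch of size $n<u_j$. For such a batch, $d(F_j(y),\tau)\le\sqrt{\beta/n}$. By (3),
$$\mathbf P(\text{a given promotion clears its arm prematurely}\mid\text{past})\le e^{-\beta}.\tag{8}$$

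**Lemma 3.** *If $B=B_t$ is large and $y\ge x$, then lines 7–8 produce a survivor with probability at least $0.97$.*

*Proof.* Let $j^\circ$ minimize $F_j(y)$, and let $J$ consist of all other arms. For $j\in J$, put $\sigma(j)=j^\circ$ if $j=k$, and $\sigma(j)=j$ otherwise. Then $\sigma$ is injective, avoids $k$, and satisfies $F_j(y)\ge b_{\sigma(j)}$. With $v_j=s_{\sigma(j)}$, we obtain
$$u_j\le v_j,\qquad\Phi(v)\le\Phi(s),\qquad\bar u:=\sum_{j\in J}u_j\le\Phi(s).$$

Consider either version of SCREEN, and let $Z$ count the samples from $J$. When $j^\circ$ is promoted at level $r$, another active arm already has at least $2^r-1$ samples. So the race draws at most $3Z+1$ samples, and it fails with probability at most $(3\mathbf E[Z]+1)/B$. We use Lemma 1, with clearing as success. Under (7), inequality (3) shows that
$$d(\widehat F(y),\tau)\ge\tfrac12d(F_j(y),\tau)\tag{9}$$
holds with probability at least $1-e^{-16}$.

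*The pilot.* With $c_j=v_j$, conditions (7) and (9) imply clearing. Hence the pilot fails with probability at most $0.01$.

*The weight.* By (5) and (8), an arm $j\in J$ is cleared prematurely with probability at most $10^{-3}$. If the pilot succeeds and this has not happened, then $n_j\ge u_j$. In that case, (3) shows that $\hat u_j<u_j/16$ has probability at most $e^{-9}$. Apply Markov's inequality to the sum of $u_j$ over the arms $j\in J$ with $\hat u_j<u_j/16$. The probability that the pilot succeeds and $\sum_{j\in J}\hat u_j<\bar u/32$ is then at most $0.004$.

Every $j\in J$ has $u_j\le B/(36\log\ell(B))$, so it fails an audit with probability at most $3^{-9}$. If no arm of $J$ fails an audit, one of the two audits is passed while $J\subseteq A$. Altogether, $\omega_t\ge\bar u/(32B)$ with probability at least $0.98$.

*Line 8.* Take $c_j=1/\mathrm{kl}(F_j(y),\tau)\le\min\{h_{\sigma(j)},u_j\}$. By Proposition 1(b), conditions (7) and (9) again imply clearing. If $\omega_t\ge\bar u/(32B)$, then
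$$\sum_{j\in J}c_j\log\frac{800}{\delta\omega_t}\le H\log\frac1\delta+\bar u\log\frac{25600B}{\bar u}.$$
The right side is an arbitrarily small fraction of a large $B$. By Lemma 1, line 8 fails with probability at most $0.01$. □

From now on, imagine that CORE continues after returning an answer, so that all rounds are defined. We will use
$$\sum_{t\ge1}\ell_t^{-2}\le3\sum_{m\ge3}m^{-2}\le2.\tag{10}$$
The next lemma is the reason why line 8 needs no predetermined split of $\delta$ over the rounds.

**Lemma 4.** *On every instance, $\omega_t\le2$ for all $t$, and $\sum_t\mathbf E[\omega_t]\le400$.*

*Proof.* A successful pilot has $\sum_j\hat u_j\le\sum_jn_j\le2B$, which gives the first claim. The thresholds are determined by lines 3–6 alone, so we condition on their whole nondecreasing sequence. In round $t$, let
$$g_j=\min\{1,u_j/B_t\},\qquad\psi_t=\sum_jg_j,\qquad E_t=\sum_{j:\,u_j\le B_t}u_j/B_t.$$

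We first bound the probability that the pilot succeeds. Let $Y$ be the sum of $g_j$ over the prematurely cleared arms. By (8), a promotion of $j$ multiplies $e^Y$ by a factor whose conditional mean is at most $\exp(2g_je^{-\beta})$. The associated supermartingale and (5) give $\mathbf E[e^Y]\le e^{0.002\psi_t}$.

If the pilot succeeds, the arms cleared with $n\ge u_j$ contribute at most 1 to $\psi_t$, and so does the survivor. Hence $Y\ge\psi_t-2$, and
$$\mathbf P(\text{the pilot succeeds})\le e^{2-\psi_t/2}.$$

Given any successful pilot, (3) yields
$$\mathbf E[\hat u_j]\le4u_j+n_je^{-n_j/(4u_j)}\le6u_j.$$
Given the $\hat u_j$, each of the two audits contributes at most $B_t^{-1}\sum_j\hat u_j\mathbf P(j\text{ passes})$ to the mean of $\omega_t$. By (3), an arm with $u_j>B_t$ passes with probability at most $\ell_t^{-4}$. Therefore,
$$\mathbf E[\omega_t]\le4\ell_t^{-4}+12E_t\,e^{2-\psi_t/2}.$$

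From one round to the next, the budget doubles and no $u_j$ increases. Thus $E_t\le2(\psi_t-\psi_{t+1})$, and
$$\sum_tE_te^{-\psi_t/2}\le2\int_0^\infty e^{-z/2}\,dz=4.$$
With (10) and $\ell_t\ge3$, the total is at most $8/9+48e^2<400$. □

### A.4. Proof of Theorem 1

*Correctness of CORE.* Every $i\in I_t$ satisfies $4^i\le\rho^2B_t<4B_t$, so $|I_t|\le\ell_t-3$. Lines 5, 11 and 12 thus make at most $\ell_t$ confidence statements in round $t$. Call such a statement wrong if an LCB exceeds the $\tau'$-quantile of its arm, or if the test in line 12 is passed although $F_j(y)\le\tau$.

Let $\mathcal V$ be the event that no statement is ever wrong. By (3), (4) and (10), $\mathbf P(\mathcal V)\ge1-\delta/2$. By (3), (5) and Lemma 4, the probability that line 8 ever clears $k^*$ while $F_{k^*}(y)<\tau$ is at most $\sum_t\delta\,\mathbf E[\omega_t]/800\le\delta/2$.

Suppose that neither kind of error occurs. Any returned arm has $\tau'$-quantile at least $y$, so it is good if $y\ge x^*$. If $y<x^*$, then $F_{k^*}(y)<\tau$. In that case $k^*$ is the survivor and does not pass line 12, so only $k^*$ can be returned.

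*Termination of CORE.* Let $B_t$ be large. By Lemmas 2 and 3, with conditional probability at least $0.94$ the round reaches line 9 with $y\ge x$. Let $j$ be the survivor and $k'$ the champion. We may assume $j\ne k'$. There are three cases.

- If $j\ne k$, then $F_j(y)\ge b_j$. By (3) and Proposition 1(b), the test in line 12 holds with probability at least $0.99$.
- If $j=k$ and $y=x$, then the test in line 11 holds with probability at least $0.99$, by the last paragraph of the proof of Lemma 2.
- If $j=k$ and $y>x$, suppose that $y\le Q_{k'}(\tau')$, as is true on $\mathcal V$. Then $\tau<b_{k'}<\tau'$, so $\mathrm{kl}(\tau',\tau)\ge1/h_{k'}$. Also, $\mathrm{kl}(0,\tau')\ge1/h_k$. By Proposition 1(c), both $B_t\mathrm{kl}(\bar\tau,\tau)$ and $B_t\mathrm{kl}(\bar\tau,\tau')$ are at least $\lambda_t$. If $\widehat F(y)\ge\bar\tau$, the test in line 12 holds. Otherwise, the test in line 11 holds by (4).

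Thus, given the past, a round with large budget has probability at most $1/4$ of ending with no answer and with $y\le Q_{k'}(\tau')$.

Round $t$ draws $\mathcal O(B_t)$ samples, because $\sum_i1/w_i<\infty$ and, by Proposition 1(b), $G_{t,i+1}\ge\frac43G_{t,i}$. Summing a geometric series gives
$$\mathbf E[T_{\mathrm{CORE}}\,\mathbb I\{\mathcal V\}]\le C\Gamma.$$

*From CORE to QCERT.* The error probabilities of the copies sum to at most $\delta$. Let $T_m$ and $\mathcal V_m$ refer to copy $m$. Then $T\le2^mT_m$ and $\mathbf E[T_m\mathbb I\{\mathcal V_m\}]\le Cm\Gamma$. The copies are independent, and each $\mathcal V_m$ fails with probability at most $1/4$. Splitting according to the first $m$ for which $\mathcal V_m$ holds, we obtain
$$\mathbf E[T]\le\sum_{m\ge1}4^{-(m-1)}\,2^m\,Cm\Gamma\le C\Gamma.\qquad\square$$

### A.5. Proof of Corollary 1

Taking $\xi(q)$ proportional to $\ell(2^q)^{-2}$ gives $\Phi(s)\le C\sum_js_j\log\ell(s_j)$. By (6), $v\log\ell(v)\le Cv'\log\ell(v')$ whenever $v\le v'$. A certificate with $\iota\le2$ and $s_j\le v_j$ for all $j$ therefore yields
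$$\mathbf E[T]\le C\sum_jv_j\log\big(\ell(v_j)/\delta\big).\tag{11}$$

Let $\epsilon>0$, and take $x=\max_jQ_j(p_1)\ge x^*$, attained by $k$. Then $a_k\le p_1\le b_j$ for all $j$. So $(k,x)$ is a certificate with $\gamma\ge\rho/2$, $\iota\le2$ and $s_j\le8\rho^{-2}$. Part (a) follows from (11), since $\ell(8\rho^{-2})\le6$ and
$$\rho=\int_\tau^{\tau'}\frac{dp}{2\sqrt{p(1-p)}}\ge\frac\epsilon{2\sqrt{\tau'(1-\tau)}}.$$

For the first case of (b), use the same certificate. If $D_j\le2\epsilon$, then $s_j\le32D_j^{-2}$. Otherwise, $b_j\ge a_j\ge\tau+D_j$ and $a_j-a_k\ge D_j/2$, so $s_j\le4D_j^{-2}$. Now apply (11).

To compare with (1), recall that $\Delta_j^\epsilon$ is the supremum of those $\Delta\in[0,1]$ for which $Q_j(\tau'+\Delta)<Q_h(\tau-\Delta)$ for some good arm $h$, and is zero if there are none. Each such $\Delta$ satisfies $F_j^-(x^*)\ge\tau'+\Delta$. Hence $D_j\ge\Delta_j^\epsilon$.

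For the second case, take $k=k^*$ and $x=Q_k(\tau-D_k/2)$, so that $a_k\le\tau-D_k/2$. For $j\ne k$,
$$Q_j(\tau+D_j/2)\le Q_k(\tau-D_j/2)\le x,$$
and hence $b_j\ge\tau+D_j/2$. If the second inequality is an equality, then $a_k\le\tau-D_j/2$. If it is strict, then $a_j\ge\tau+D_j/2$. In both cases, a decoy has $d(a_j,a_k)\ge3D_j/8$. Thus $s_j\le8D_j^{-2}$ for all $j$, and (11) applies. □

## B. Lower Bounds

Let $N_j$ be the number of samples from arm $j$. We use the standard change-of-measure inequality (Kaufmann et al., 2016; Garivier et al., 2019). For instances $\nu,\nu'$, a stopping time $\sigma$ with $\mathbf E_\nu[\sigma]<\infty$, and an event $E\subseteq\{\sigma<\infty\}$ determined by time $\sigma$,
$$\sum_j\mathbf E_\nu[N_j(\sigma)]\,\mathrm{KL}(\nu_j,\nu_j')\ge\mathrm{kl}\big(\mathbf P_\nu(E),\mathbf P_{\nu'}(E)\big).\tag{12}$$
We may assume $\mathbf E[T]<\infty$ on the instances for which a lower bound is claimed.

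To *reweight* arm $j$ to $F_j(x)=q$ means to give mass $q$ to $(-\infty,x]$ while keeping the conditional laws on both sides of $x$. If a side had no mass, its conditional law is chosen arbitrarily. The divergence from the old law to the new one is $\mathrm{kl}(F_j(x),q)$.

### B.1. Proof of Theorem 2

Let $n_j=\mathbf E[N_j]$, $n=\mathbf E[T]$ and $\kappa=\mathrm{kl}(\frac12,\delta)\ge\frac12\log\frac1{4\delta}$. If some arm is returned with probability at least $1/2$, let $W$ consist of one such arm. Otherwise, let $W$ contain all arms. In both cases, whenever $W\setminus\{j\}$ is nonempty, the output lies in it with probability at least $1/2$.

Fix such a $j$, and let $p<\tau'$ and $x$ satisfy $F_i(x)\ge p$ for all $i\in W$. Reweight every $i\in W\setminus\{j\}$ with $F_i(x)<\tau'$ to $F_i(x)=\tau'$. If $F_j(x)\ge\tau$, reweight $j$ to some $q<\tau$. In the new instance, $Q_j(\tau)>x\ge Q_i(\tau')$ for all $i\in W\setminus\{j\}$, so none of these arms is good. Applying (12) and letting $q\uparrow\tau$ gives
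$$n\,\mathrm{kl}(p,\tau')+n_j\,\mathrm{kl}^+(F_j(x),\tau)\ge\kappa.\tag{13}$$

Taking $p=0$ and $x$ with $F_j(x)<\tau$ shows that $n\,\mathrm{kl}(0,\tau')\ge\kappa$. We can therefore choose $p\in(0,\tau')$ with $n\,\mathrm{kl}(p,\tau')=\kappa/2$. Let $x=\max_{i\in W}Q_i(p)$, attained by $k\in W$. Then $a_k\le p$, so $h_k\le2n/\kappa$.

For every $j\ne k$, (13) gives $b_j>\tau$ and $h_j\le2n_j/\kappa$. Thus $(k,x)$ is a certificate with $H\le4n/\kappa$. □

### B.2. Proof of Theorem 3(i) and (ii)

Constants may now depend on $\tau$. Precede the learner by a uniformly random relabeling of the arms. This makes it symmetric and replaces its cost by the average over relabelings, so it suffices to treat symmetric learners.

Let $\mathsf B(p)$ be the law with mass $p$ at 0 and mass $1-p$ at 2. All parameters below lie in $[\tau/2,(1+\tau)/2]$, where $\mathrm{kl}(p,q)\le C(p-q)^2$. Consider three instances.

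| Instance | Arm 1 | Arm $j\ge2$ | Certificate |
|---|---|---|---|
| I | $\mathsf B(\tau-h_1^{-1/2})$ | constant 1 | $(1,2)$ |
| II | constant 1 | $\mathsf B(\tau+2v_j^{-1/2})$ with $v_j=h_j$ | $(1,1)$ |
| III | $\mathsf B(\tau-h_1^{-1/2})$ | $\mathsf B(\tau+2v_j^{-1/2})$ with $v_j=\min\{s_j,s_1\}$ | $(1,2)$ |

Note that $s_1=h_1$. In each instance, arm 1 is the only good arm and the certificate has depth zero. By Proposition 1(a), its costs are at most the prescribed numbers.

*The confidence term.* In I, changing arm 1 to $\mathsf B(\tau')$ makes it not good. In II, arm 1 ceases to be good when arm $j$ is changed to $\mathsf B(\tau-v_j^{-1/2})$. By (12), $\mathbf E[T]\ge ch_1\log(1/\delta)$ in I, and $\mathbf E[T]\ge c\sum_{j\ge2}h_j\log(1/\delta)$ in II.

*Every arm is sampled at its own scale.* We claim that, for a small constant $c_0$, instances II and III satisfy
$$\mathbf P(N_j>c_0v_j)\ge1/4\qquad(j\ge2).\tag{14}$$

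In II, cut the run just before $N_j$ would exceed $c_0v_j$. By (12) and Pinsker's inequality, the change of arm $j$ above alters the probabilities of the cut run by at most $0.1$. So the learner returns arm 1 with $N_j\le c_0v_j$ with probability at most $0.2$. This proves (14).

In III, cut the run just before $N_1$ or $N_j$ would exceed $c_0v_j$. For $i\in\{1,j\}$, let $A_i$ be the event that the cut is caused by arm $i$, or that the run ends uncut with output $i$. The parameters of the two arms differ by at most $3v_j^{-1/2}$, so swapping them alters the probability of $A_1$ by at most $0.1$. By symmetry, $\mathbf P(A_1)\le\mathbf P(A_j)+0.1$. The two events are disjoint, so $\mathbf P(A_1)\le0.55$. Returning arm 1 with $N_j\le c_0v_j$ implies $A_1$, and (14) follows.

*Counting scales.* Consider II or III, and let $n_j=\mathbf E[N_j]$. For each occupied scale $q$, choose a representative minimizing $n_j/v_j$ among the arms $j\ge2$ with $\lceil\log_2v_j\rceil=q$. Let $\Lambda_q$ be the ceiling of this minimum.

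Fix an integer $\Lambda\ge1$, and let $\mathcal R$ be the set of representatives with $\Lambda_q\le\Lambda$. Suppose that $\mathcal R$ is nonempty, and let $i\in\mathcal R$ minimize $v_i$. Obtain $\nu^0$ by changing arm $i$ to $\mathsf B(\tau)$. For $j\in\mathcal R$, obtain $\nu^j$ from the original instance by swapping arms $i$ and $j$.

By symmetry, the left side of (12) for the pair $(\nu^j,\nu^0)$ is at most $C(n_j/v_j+n_i/v_i)\le C\Lambda$. By (14) and Markov's inequality, the event
$$\{T<\infty,\ c_0v_j<N_i\le8\Lambda v_j\}$$
has probability at least $1/8$ under $\nu^j$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, it has probability at least $e^{-C\Lambda}$ under $\nu^0$. Each outcome belongs to at most $2+\log_2(8\Lambda/c_0)$ of these events. Therefore,
$$|\mathcal R|\le e^{C_1\Lambda}\tag{15}$$
for a constant $C_1$.

It follows that $\sum_qe^{-(C_1+1)\Lambda_q}\le\sum_{\Lambda\ge1}e^{-\Lambda}<1$. Use these weights, normalized, in the definition of $\Phi$. Since $n_j\ge c_0v_j/4$ by (14), we get
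$$\Phi(v)\le C\sum_{j\ge2}(v_j+n_j)\le C\,\mathbf E[T].$$

For $j\ge2$, the assumptions imply that $s_j$ equals $v_j^{\mathrm{II}}$ or $v_j^{\mathrm{III}}$. Averaging three distributions $\xi$ gives
$$\Phi(s)\le C\big(h_1+\Phi(v^{\mathrm{II}})+\Phi(v^{\mathrm{III}})\big).$$
The expected costs on the three instances thus sum to at least $c(\sum_jh_j\log(1/\delta)+\Phi(s))$. This proves (i).

For (ii), take instance II with $K=2$ and $v_2=v$, for each of the $m$ values $v$. Let $\Lambda$ be the ceiling of the largest ratio $\mathbf E[T]/v$, and let $\nu^0$ have second arm $\mathsf B(\tau)$. The argument for (15), now without swapping, gives $m\le e^{C_1\Lambda}$. Each ratio is at least $c_0/4$ by (14), so the largest is at least $c\log m$. □

### B.3. Proof of Theorem 3(iii)

The instance $\nu^0$ has $m^2$ arms that are uniform on $[0,1]$, and $m$ further arms called probes. Probe $i$ equals 0 with probability $\tau'$ and $z_i=m+2-i$ otherwise. For $\sqrt m\le i\le m$, obtain $\nu^i$ by lowering the mass of probe $i$ at 0 to $\tau'-\sqrt i/m$.

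In $\nu^i$, probe $i$ and the threshold $z_i$ form a certificate with $\sqrt i/m\le\gamma\le\rho$. Hence $\iota=\mathcal O(\log m)$. The first $i$ probes have the common search cost $\gamma^{-2}\le m^2/i\le m^{3/2}$. All other arms have a common bounded search cost. So $H$, $\Phi(s)$ and $s_{\max}\log\ell(s_{\max})$ are all $\mathcal O(m^2)$.

Let $n=\lceil10\max_i\mathbf E_{\nu^i}[T]\rceil$, so that $\mathbf P_{\nu^i}(T\le n)\ge0.9$ for all $i$. We may assume $n\le c_0m^3$ for a small constant $c_0$, since otherwise the claim holds. Cut all runs at time $n$.

Under $\nu^0$, some uniform arm $j$ is sampled at most $3n/m^2$ times in expectation and is returned with probability at most $3/m^2$. Reweight it to $F_j(\tau')=\tau-\epsilon$, which makes it the only good arm. The left side of (12) is then $\mathcal O(n\epsilon^2/m^2)=\mathcal O(c_0)$. For small $c_0$ and large $m$, Pinsker's inequality gives
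$$\mathbf P_{\nu^0}(T\le n)\le3/m^2+\delta+0.1\le1/2.$$

Now apply (12) to $\nu^0$, $\nu^i$ and the event $\{T\le n\}$. It shows that, under $\nu^0$, probe $i$ is sampled at least $cm^2/i$ times in expectation by time $n$. Summing over the probes,
$$n\ge cm^2\sum_{\sqrt m\le i\le m}\frac1i\ge cK\log K.\qquad\square$$
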